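# Bernoulli Processes Form a Hilbert Space, and Stationary Ergodic Processes Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay proposed making the stationary ergodic finite-valued processes into a Hilbert space whose geometry withstands noise. We determine how far this is possible when two sources are close precisely if corrupting a small fraction of symbols turns one into the other, that is, in the topology of Ornstein's $\bar d$-metric. For ergodic processes it is impossible, whatever operations are chosen. At a dense set of points the space is not locally simply connected. It carries no continuous group law, and there is not even a continuous way to average two processes. The same holds for strictly positive Kolmogorov processes. The obstruction is a winding number built from self-joinings. In contrast, the Bernoulli processes form a space homeomorphic to $\ell^2$, in which inner products can be consistently estimated from data streams. Even there, continuity cannot be made uniform: every uniformly continuous Hilbert representation of Markov chains nearly identifies some sources that are far apart.

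## I. Preliminary Concepts

**Notation 1 (Processes).** Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. A *process* is a shift-invariant probability measure on $\Sigma^{\mathbb Z}$, and $h(\mu)$ is its entropy rate. Uniform white noise is denoted by $W$. A *system* is an invertible measure-preserving map of a standard probability space. We use the classes
$$\mathcal B\subset\mathcal K\subset\mathcal E\subset\mathcal S$$
of Bernoulli processes (factors of i.i.d. processes), Kolmogorov processes (those with trivial past tail), ergodic processes, and all processes. A *K-system* is a system all of whose finite-valued factors are Kolmogorov processes.

A superscript $+$ selects the *strictly positive* members of a class, which give positive probability to every word. The space considered in [1] is $\mathcal E^+$. The strictly positive Markov chains of order $k$ form $\mathcal M_k^+$, and $\mathcal M^+=\bigcup_k\mathcal M_k^+$.

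**Definition 1 (Ornstein Distance).** A *joining* is an invariant coupling. For $\mu,\nu\in\mathcal S$,
$$\bar d(\mu,\nu)=\min_J J\{x_0\ne y_0\},$$
where $J$ ranges over the joinings of $\mu$ and $\nu$.

Thus $\bar d$ is the least rate of symbol corruption that turns one source into the other. Spaces of processes carry this metric unless we specify the weak topology. We use the following standard facts [3]–[6].

- **(F1)** The metric $\bar d$ is complete. Between ergodic processes it is attained by an ergodic joining. Word probabilities and $h$ are $\bar d$-continuous. Also, $h$ is affine and weakly upper semicontinuous, and measures on periodic orbits are weakly dense in $\mathcal S$.
- **(F2)** A Kolmogorov process defines a K-system. Factors, products and inverse limits of K-systems are K-systems. The product of a K-system and an ergodic system is ergodic.
- **(F3)** $\mathcal B$ is the $\bar d$-closure of $\mathcal M^+$, and contains all functions of mixing finite Markov chains. If $\mu\in\mathcal B$ and ergodic $\mu_n$ converge to $\mu$ weakly and in entropy, then $\bar d(\mu_n,\mu)\to0$.

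**Lemma 1 (Gluing).** Let $J_i$ be an ergodic joining of systems $\Omega_{i-1}$ and $\Omega_i$, for $1\le i\le n$. Then some ergodic joining of $\Omega_0,\dots,\Omega_n$ has the $J_i$ as its consecutive marginals.

*Proof.* The Markov coupling with these marginals is invariant. Since each $J_i$ is ergodic, almost every ergodic component of this coupling has the same consecutive marginals. ∎

**Lemma 2 (Contraction by Noise).** Let $\mathsf N_t$ replace each symbol, independently with probability $t$, by a uniform one. Then $(\mathsf N_t)_{0\le t\le1}$ contracts $\mathcal E$ to $W$, and contracts each ball around $W$ within itself.

*Proof.* Ergodicity is preserved by (F2). Using common noise gives $\bar d(\mathsf N_t\mu,\mathsf N_s\nu)\le\bar d(\mu,\nu)+|t-s|$. Finally, $\mathsf N_0\mu=\mu$ and $\mathsf N_1\mu=\mathsf N_tW=W$. ∎

**Remark 1 (Relationship to Earlier Work).** Building on [2], Chattopadhyay [1] adds processes by multiplying and renormalizing their next-symbol probabilities, and introduces a logarithmic inner product. That paper seeks resistance to noise, but does not compare its topology with $\bar d$. Section VI shows that they differ. We ask whether *any* Hilbert structure has the $\bar d$-topology.

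Earlier results would suggest a positive answer. In the weak topology, which does not even make entropy continuous, $\mathcal E$ is homeomorphic to $\ell^2$ [7]. The space $(\mathcal S,\bar d)$ is a complete nonseparable convex subset of a normed space, so it is homeomorphic to a Hilbert space by [8]. Arcwise connectedness of sets of ergodic measures in $\bar d$ is studied in [9]. Theorem 1 nevertheless gives a negative answer for $\mathcal E$ and $\mathcal K$, while Theorem 2 gives a positive one for $\mathcal B$. We have found neither result in the literature.

## II. Winding Numbers from Self-Joinings

Fix an ergodic system $(\Omega,P,T)$ and a measurable map $f$ from $\Omega$ to a finite alphabet $\Lambda$. Write $\mu_f$ for the law of $(f\circ T^i)_{i\in\mathbb Z}$, and set
$$V=\{\nu\text{ ergodic on }\Lambda^{\mathbb Z}:\ \bar d(\nu,\mu_f)<1/5\}.$$

**Definition 2 (Index).** A self-joining $J$ of $\Omega$ is *near-diagonal* if it is ergodic and $J\{f(\omega)\ne f(\omega')\}<1/2$. An *index* is a bounded integer-valued function $\chi$ on the near-diagonal joinings such that
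$$\chi(J_{13})=\chi(J_{12})+\chi(J_{23})\tag{1}$$
for every ergodic threefold self-joining whose three pair marginals $J_{ab}$ are near-diagonal.

The diagonal joining has index zero, by (1). Fix an index $\chi$ and an integer $L>\sup|\chi|$, and put $\eta=1/(30L)$.

**Definition 3 (Frames & Links).** A *frame* at $\nu\in V$ is an ergodic joining $\alpha$ of $\nu$ and $P$ with $\alpha\{x_0\ne f(\omega)\}<1/5$. A *link* from a frame $\alpha$ to a frame $\alpha'$ is an ergodic joining $((x,\omega),(x',\omega'))$ of the two with $\Pr(x_0\ne x_0')<\eta$. Its *value* is the index of the law of $(\omega,\omega')$, which is near-diagonal because $2/5+\eta<1/2$.

By (F1) and Lemma 1, every $\nu\in V$ has a frame. Likewise, any frames at $\nu$ and $\nu'$ can be linked when $\bar d(\nu,\nu')<\eta$.

**Lemma 3 (Cocycle Identity).** The value of a link depends only on its two frames. Writing it as $\chi(\alpha,\alpha')$, we have
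$$\chi(\alpha,\alpha'')=\chi(\alpha,\alpha')+\chi(\alpha',\alpha'')\tag{2}$$
whenever all three terms are defined.

*Proof.* Consider a closed chain of three links, whose values sum to $s$. Repeat the chain $L$ times, and use Lemma 1 to realize it in one ergodic joining $(x^i,\omega^i)_{0\le i\le3L}$. For all $i,j$,
$$\Pr\big(f(\omega^i)\ne f(\omega^j)\big)<\tfrac15+3L\eta+\tfrac15=\tfrac12 .$$
Hence (1) applies to every triple, and $(\omega^0,\omega^{3L})$ has index $Ls$. Since $L>\sup|\chi|$, the integer $s$ is zero.

Now take two links from $\alpha$ to $\alpha'$. Form a closed chain from the first link, the reverse of the second, and the identity link at $\alpha$. The value of the first link is minus that of the reversed second link. So the value does not depend on the link, and changes sign under reversal. The vanishing of $s$ now gives (2). ∎

**Proposition 1 (Winding Number).** To each index $\chi$ there corresponds a continuous map $\theta:V\to\mathbb R/\mathbb Z$ with the following property.

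Let $S$ be an automorphism of $(\Omega,P)$ commuting with $T$, such that the law $J_S$ of $(\omega,S\omega)$ is near-diagonal. Let $\Xi$ be a system with $\Omega\times\Xi$ ergodic. Let the maps $f_t:\Omega\times\Xi\to\Lambda$, $0\le t\le1$, be continuous in probability and satisfy
$$\Pr(f_t\ne f)<1/5,\qquad f_1(\omega,\xi)=f_0(S\omega,\xi).$$
Then $\gamma(t)=\mu_{f_t}$ is a loop in $V$, and $\deg(\theta\circ\gamma)=\chi(J_S)$.

*Proof.* Choose a locally finite partition of unity $(\varphi_i)$ on the metric space $V$, with $\varphi_i$ supported in the open $\eta/2$-ball around some $\nu_i$. Choose a frame $\alpha_i^*$ at $\nu_i$. For a frame $\alpha$ at $\nu$, define on the open $\eta/2$-ball around $\nu$ the continuous real function
$$\theta_\alpha=\sum_i\chi(\alpha,\alpha_i^*)\,\varphi_i .$$
By (2), $\theta_\alpha-\theta_{\alpha'}=\chi(\alpha,\alpha')\in\mathbb Z$ wherever both functions are defined. They are therefore local lifts of a single continuous map $\theta:V\to\mathbb R/\mathbb Z$.

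The hypotheses make $\gamma$ a continuous loop in $V$. Let $x^t$ be the sequence generated by $f_t$, and take a sufficiently fine partition $0=t_0<\dots<t_n=1$. For $j<n$, let $\alpha_j$ be the law of $(x^{t_j},\omega)$. Let $\alpha_n$ be the law of $(x^1,S\omega)$, which equals $\alpha_0$. Summing the increments of the local lifts gives
$$\deg(\theta\circ\gamma)=\sum_{j=1}^n\big(\theta_{\alpha_{j-1}}-\theta_{\alpha_j}\big)(\gamma(t_j))=\sum_{j=1}^n\chi(\alpha_{j-1},\alpha_j).$$
Consecutive frames are linked by their common realization on $\Omega\times\Xi$. The first $n-1$ links project to the diagonal joining of $\Omega$, and the last projects to $J_S$. ∎

The domain $V$ does not depend on $\chi$. We exploit this by building one system with infinitely many indices.

## III. Modeling a Rigid Kolmogorov Source

We use nested blocks with random offsets, a device from the non-Bernoulli K-automorphisms of Ornstein and Shields [10]. Controlling self-joinings to produce counterexamples goes back to Rudolph [11], and was adapted to K-systems by Hoffman [12]. The feature needed here is an infinite family of small symmetries, each detected by an index.

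### A. Labels and Blocks

**Notation 2 (Parameters).** Fix primes $11\le r_1<r_2<\cdots$, and set $R_0=1$ and $R_n=r_1\cdots r_n$. Let $p_n=2^{n+9}$ and $C_n=\{0,\dots,p_n-1\}$. For $n\ge1$, choose a prime $q_n>4p_nR_n$ with $q_n\equiv2\pmod 3$, and an injection
$$v_n:C_n\times\{0,1,2,3\}\times\mathbb Z_{R_n}\to\mathbb F_{q_n}\setminus\{0\}.$$
Put $N_n=q_nR_n$ and $\ell_n=(N_n+1)\ell_{n-1}$, where the positive integer $\ell_0$ is arbitrary. Finally, let
$$\kappa_n(z)=\Big\lfloor\frac{4\,(z\bmod r_n)}{r_n}\Big\rfloor,\qquad \beta_n(z)=\Big\lfloor\frac{p_{n-1}(z\bmod q_n)}{q_n}\Big\rfloor .$$

**Definition 4 (Labels).** An *$n$-label* is a pair $(w,g)\in C_n\times\mathbb Z_{R_n}$, with *color* $w$ and *phase* $g$. For $n\ge1$, its child at *address* $j\in\mathbb Z_{N_n}$ is the $(n-1)$-label
$$\Big(\beta_n\big(v_n(w,\kappa_n(g+j),j)\,j^3\big),\ \ g+j\bmod R_{n-1}\Big).\tag{3}$$
Here $j$ is read modulo $R_n$ inside $v_n$, and modulo $q_n$ in $j^3$.

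**Lemma 4 (Uniform Addresses).** If $j$ is uniform, the law $\pi_{n-1}$ of (3) does not depend on $(w,g)$. Under $\pi_{n-1}$, the phase is uniform and independent of the color.

*Proof.* The residues of $j$ modulo $R_n$ and $q_n$ are independent and uniform. The first determines the child's phase and the nonzero coefficient $v$. Cubing permutes $\mathbb F_{q_n}$, so $vj^3$ is uniform given the first residue. ∎

**Definition 5 (Blocks).** An *$n$-block* is an interval of $\ell_n$ integers carrying an $n$-label. To *subdivide* an $n$-block starting at $a$, where $n\ge1$, draw independently and uniformly an *offset* $s\in\{0,\dots,\ell_{n-1}-1\}$ and a *rotation* $\rho\in\mathbb Z_{N_n}$. For $0\le i<N_n$, the $i$-th child is the $(n-1)$-block starting at $a+s+i\ell_{n-1}$, with address $j=i+\rho$ and label (3).

A configuration records, for every site and every level $n$, the position of that site in its $n$-block, together with the block's label, offset and rotation. It records a blank if there is no such block. Each level uses a finite alphabet, so the configurations form a compact space $\Omega$, with shift $T$.

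Tile $\mathbb Z$ by $m$-blocks at a uniformly random position, give them independent labels with law $\pi_m$, and subdivide independently down to level $0$. Call the resulting invariant law $P^{(m)}$, and let $P$ be a weak limit point as $m\to\infty$. Subdivision below a fixed level is a fixed random rule of finite range, so the following properties pass to the limit.

- **(P1)** Every block is a child of a block on the next level. The origin lies in an $n$-block with probability $\prod_{m>n}N_m/(N_m+1)$. This exceeds $1-2^{-11}$ and tends to $1$.
- **(P2)** Given the positions and labels of all $n$-blocks, the offsets and rotations at levels at most $n$ are independent and uniform.

Let $\Lambda=C_0\cup\{*\}$. Define $f(\omega)$ to be the color of the $0$-block at the origin, or $*$ if there is none. The alphabet $\Lambda$ does not depend on $\ell_0$, and
$$P(f\circ T\ne f)\le2/\ell_0.\tag{4}$$

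**Lemma 5 (Kolmogorov Property).** $(\Omega,P,T)$ is a K-system.

*Proof.* By (F2), it suffices to show that for each $k$ the records at levels at most $k$ have trivial past tail. Let $A$ be an event determined by these records on $[-M,M]$.

For $n>k$, let $\mathcal G_n$ be generated by the positions and labels of all $n$-blocks, and by the complete subdivisions of those not containing the origin. The past tail in question is contained in $\mathcal G_n$.

With probability tending to $1$, the origin lies in an $n$-block, at distance at least $\ell_{n-1}$ from both ends. Condition on $\mathcal G_n$ and suppose this happens. Then the origin lies in a child whatever the offset is, and the offset makes its position in that child uniform. Given the offset, the rotation makes the child's address uniform. By Lemma 4 and (P2), the conditional law of this child and its descendants is the same for all such conditionings.

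The child contains $[-M,M]$, and so determines $A$, except with conditional probability at most $2M/\ell_{n-1}$. Thus $P(A\mid\mathcal G_n)$ is within $2M/\ell_{n-1}$ of a constant on an event of probability tending to $1$. It follows that $P(A\mid\mathcal G_n)\to P(A)$ in $L^1$. The tail is therefore independent of every such $A$, and is trivial. ∎

### B. Synchronization of Two Copies

Consider two copies of $\Omega$, marking the second with primes. Let $A_n$ be the event that the origin lies in an $n$-block in both copies, and that these blocks have equal colors. For $n\ge1$, let $B_n$ be the event that the origin lies in an $(n-1)$-block in both copies, and that their addresses $j,j'$ and their parents' labels $(w,g),(w',g')$ satisfy
$$j=j',\qquad w=w',\qquad\kappa_n(g+j)=\kappa_n(g'+j').\tag{5}$$
Note that $B_n\subset A_n$.

**Lemma 6 (Agreement Propagates Upward).** Every self-joining $J$ of $\Omega$ satisfies $J(A_{n-1}\setminus B_n)\le36/p_{n-1}$.

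*Proof.* Fix an $n$-block $I$ of the first copy. It meets at most two $n$-blocks $I'$ of the second. For each $I'$, the address difference $u=j'-j\in\mathbb Z_{N_n}$ of overlapping children takes at most two values.

Fix $I'$, $u$ and the residue of $j$ modulo $R_n$. This fixes the coefficients $v,v'$ that (3) assigns to the two children. If $v=v'$ and $q_n\mid u$, injectivity of $v_n$ gives $R_n\mid u$ and the last two equalities of (5). In that case all of (5) holds.

Otherwise,
$$vx^3-v'(x+u)^3$$
is a nonconstant polynomial over $\mathbb F_{q_n}$: either its cubic coefficient $v-v'$ or its quadratic coefficient $-3v'u$ is nonzero. If the children have equal colors, its value at $j$ is congruent to an integer of absolute value less than $q_n/p_{n-1}$. There are at most $3q_n/p_{n-1}$ such integers, and each has at most three preimages.

So at most $2\cdot2\cdot R_n\cdot9q_n/p_{n-1}=36N_n/p_{n-1}$ children of $I$ contain a site at which $A_{n-1}\setminus B_n$ occurs. Such sites fill at most a fraction $36/p_{n-1}$ of each $n$-block, and stationarity gives the claim. ∎

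**Proposition 2 (Small Symmetries with Nonzero Index).** There are indices $\chi_k$ for $(\Omega,P,T,f)$, and automorphisms $S_k$ commuting with $T$, such that
$$P(f\circ S_k\ne f)\le4/r_k,\qquad\chi_j(J_{S_k})=\delta_{jk}\qquad(j,k\ge1).$$

*Proof.* Let $J$ be near-diagonal. By (P1), $J(A_0)>\frac12-2^{-11}$. Since $B_n\subset A_n$, Lemma 6 gives
$$J\Big(\bigcap_{n\ge1}B_n\Big)\ge J(A_0)-\sum_{n\ge0}\frac{36}{p_n}=J(A_0)-\frac9{64}>0.$$
Let $g_n,g_n'$ be the phases of the $n$-blocks at the origin. On $\bigcap_nB_n$, the addresses agree at every level. Hence, by (3), $g_n'-g_n\bmod r_k$ is the same for all $n\ge k$. By the last equality in (5) at level $k$, this residue has a representative of absolute value less than $r_k/4$.

For integers $|d|<r_k/4$, consider the disjoint events
$$E_d=\{g_n'-g_n\equiv d\pmod{r_k}\ \text{ for all large }n\}.$$
They are invariant up to null sets, since by (P1) the sites $0$ and $1$ almost surely share an $n$-block for all large $n$. One of them has positive measure, and therefore full measure. Define $\chi_k(J)$ to be the corresponding $d$.

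This function is bounded. The two sides of (1) are congruent modulo $r_k$ and differ by less than $3r_k/4$, so they are equal. Thus $\chi_k$ is an index.

Define $S_k$ as follows. In every block of level at least $k$, increase the phase by $1$ modulo $r_k$, leaving its other prime residues and the color unchanged. Keep all positions, offsets and rotations, and recompute the labels below level $k$ from (3).

This respects (3) at levels $n>k$, because there a child's color depends on $g$ only through $g\bmod r_n$. The map $S_k$ is continuous, commutes with $T$, and satisfies $S_k^{r_k}=\mathrm{id}$. By Lemma 4 it preserves $P^{(m)}$ for $m\ge k$, so it preserves $P$.

A child of a $k$-block is altered only if $\kappa_k(g+j+1)\ne\kappa_k(g+j)$. This happens for a fraction $4/r_k$ of the addresses. Hence $P(f\circ S_k\ne f)\le4/r_k<1/2$, and $J_{S_k}$ is near-diagonal. Its phase difference is $1$ modulo $r_k$ and $0$ modulo every other $r_j$. ∎

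## IV. Topology of Ergodic Stationary Processes

We now hide the source of Section III in an arbitrary process, by letting it modulate the intensity of a faint noise.

**Theorem 1 (Dense Failure of Local Simple Connectivity).** Let $\nu\in\mathcal E$ and $0<\epsilon<1$. There exist $\zeta\in\mathcal E^+$ with $\bar d(\zeta,\nu)<\epsilon$, and an open neighborhood $U$ of $\zeta$ in $\mathcal E$, with the following property. For all large $k$, there are a continuous map $\Theta_k:U\to\mathbb R/\mathbb Z$ and a loop $\gamma_k$ in $U\cap\mathcal E^+$ based at $\zeta$, such that
$$\max_t\bar d(\gamma_k(t),\zeta)\to0,\qquad\deg(\Theta_j\circ\gamma_k)=\delta_{jk}.$$
In particular, no $\gamma_k$ is contractible in $U$. Every process on these loops is a factor of the product of $\nu$ with a K-system.

*Proof.* Fix $\sigma\in\Sigma$ and a strictly positive probability vector $\wp$ on $\Sigma$ with $\wp_\sigma\ne\nu(\sigma)$. Choose distinct numbers $\epsilon_a\in(0,\epsilon)$ for $a\in\Lambda$.

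Let $\Xi$ be the system carrying $X\sim\nu$ and independent i.i.d. sequences $b,u,u'$, where $b_i\sim\wp$ and $u_i,u_i'$ are uniform on $(0,1)$. For $y\in\Lambda^{\mathbb Z}$, define
$$Z(y)_i=\begin{cases}b_i&\text{if }u_i<\epsilon_{y_i},\\ X_i&\text{otherwise.}\end{cases}$$
If $y$ is constantly $a$, then $Z(y)$ is ergodic, and $\sigma$ has frequency $(1-\epsilon_a)\nu(\sigma)+\epsilon_a\wp_\sigma$. These frequencies are distinct.

Let $\Psi(z)_i$ be the letter $a$ whose frequency is nearest to that of $\sigma$ in $z_i\cdots z_{i+M-1}$, with ties broken in a fixed order. By the ergodic theorem, we can fix $M$ so that $\Psi$ decodes each constant input with error probability below $1/20$. The code $\Psi$ induces an $M$-Lipschitz map $\Psi_*$ on ergodic processes.

Now build $\Omega$ with $\ell_0=40M$. The product $\Omega\times\Xi$ is ergodic by Lemma 5 and (F2). Put $Y_i=f(T^i\omega)$. By (4), $Y$ is nonconstant on $[0,M)$ with probability at most $1/20$. Therefore
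$$\Pr\big(\Psi(Z(Y))_0\ne Y_0\big)<1/10.\tag{6}$$
Let $\zeta$ be the law of $Z(Y)$, and let $U=\Psi_*^{-1}(V)$. Then $\bar d(\zeta,\nu)<\epsilon$ and $\zeta\in U$.

For $0\le t\le1$, set
$$Y_i^{k,t}=\begin{cases}f(T^iS_k\omega)&\text{if }u_i'<t,\\ Y_i&\text{otherwise,}\end{cases}$$
and let $\gamma_k(t)$ be the law of $Z(Y^{k,t})$. This is a factor of $\Omega\times\Xi$. It is strictly positive, because every $\epsilon_a$ and every entry of $\wp$ is positive. Since $S_k$ preserves $P$, we have $\gamma_k(0)=\gamma_k(1)=\zeta$. Proposition 2 gives
$$\bar d(\gamma_k(t),\gamma_k(s))\le4|t-s|/r_k.$$

Put $f_t=\Psi(Z(Y^{k,t}))_0$. Then $\Pr(f_t\ne f_s)\le4M|t-s|/r_k$ and $f_1(\omega,\xi)=f_0(S_k\omega,\xi)$. When $r_k\ge40M$, (6) gives $\Pr(f_t\ne f)<1/5$ for all $t$, so $\gamma_k$ lies in $U$.

Let $\theta_j$ be the map that Proposition 1 associates with $\chi_j$, and set $\Theta_j=\theta_j\circ\Psi_*$. Then $\deg(\Theta_j\circ\gamma_k)=\chi_j(J_{S_k})=\delta_{jk}$. ∎

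**Corollary 1 (To Theorem 1: No Linear Structure, Average or Group Law).** Let $\mathcal K^+\subseteq\mathcal C\subseteq\mathcal E$.

1. $\mathcal C$ is not homeomorphic to a convex subset of any topological vector space. In particular, it is not homeomorphic to a Hilbert space.
2. For $n\ge2$, there is no continuous symmetric map $A:\mathcal C^n\to\mathcal E$ satisfying $A(\mu,\dots,\mu)=\mu$.
3. If $\mathcal C$ is closed under the noise maps $\mathsf N_t$, it has no group law with continuous translations. This applies to $\mathcal E$, $\mathcal E^+$, $\mathcal K$ and $\mathcal K^+$.

*Proof.* Apply Theorem 1 with $\nu=W$. By (F2), $\zeta$ and all the loops lie in $\mathcal K^+$.

(1) In a convex set, every neighborhood of a point contains a neighborhood that is star-shaped about that point. So $\gamma_k$ would be contractible in $U$ for large $k$.

(2) We use a local form of Eckmann's argument [13]. For large $k$, continuity of $A$ makes
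$$(t_1,\dots,t_n)\mapsto\Theta_k\big(A(\gamma_k(t_1),\dots,\gamma_k(t_n))\big)$$
a well-defined continuous map from the $n$-torus to the circle. Its degree along the diagonal is $1$. This is the sum of its degrees along the $n$ coordinate circles, which are equal by symmetry. Hence $n$ divides $1$, a contradiction.

(3) A translation would be a homeomorphism of $\mathcal C$ taking $W$ to $\zeta$. By Lemma 2, $W$ has a basis of contractible neighborhoods in $\mathcal C$. By Theorem 1, $\zeta$ does not. ∎

**Remark 2 (Density Within Mixing Classes).** Weak mixing, mixing and the Kolmogorov property are preserved by factors and by products with K-systems. So the points $\zeta$ are dense in each of these classes, as well as in $\mathcal E$. No nonempty open subset of any of them is a Hilbert or Banach manifold.

## V. Inner Product of Bernoulli Processes

### A. Existence

**Definition 6 (Homotopy Dense Set).** A set $X\subset Q$ is *homotopy dense* if some continuous $H:Q\times[0,1]\to Q$ satisfies $H(z,0)=z$ and $H(z,s)\in X$ for $s>0$.

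We use three results from infinite-dimensional topology.

- **(T1)** A homotopy dense subset of a metrizable convex set in a locally convex space is an absolute retract [14].
- **(T2)** Let $X$ be a separable, completely metrizable absolute retract. Suppose that, for every open cover $\mathcal U$, every sequence of continuous maps from the Hilbert cube to $X$ is termwise $\mathcal U$-close to one whose images form a discrete family. Then $X$ is homeomorphic to $\ell^2$ [15].
- **(T3)** Every homeomorphism between closed $\sigma$-compact subsets of $\ell^2$ extends to a homeomorphism of $\ell^2$. This is a case of the extension theorem for $Z$-sets [16].

The next lemma is known from Curtis's work on boundary sets [17]. We include a proof.

**Lemma 7 (Recognizing $\ell^2$).** Let $Q$ be a compact metrizable convex set in a locally convex space. If $X\subset Q$ is a $G_\delta$ set, and both $X$ and $Q\setminus X$ are homotopy dense, then $X$ is homeomorphic to $\ell^2$.

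*Proof.* By (T1), only the approximation condition in (T2) needs checking. Let $H$ push $Q$ into $X$, and let $H'$ push it into $Q\setminus X$. After reparametrization, $H'(\cdot,s)$ moves points by at most $s$. Given $\mathcal U$, put
$$e(z)=\tfrac13\sup_{O\in\mathcal U}\min\{1,\operatorname{dist}(z,X\setminus O)\}.$$
This function is continuous on $Q$ and positive on $X$.

Given maps $F_n$ from the Hilbert cube to $X$, the maps $G_n=H'(F_n,e\circ F_n)$ have compact images disjoint from $X$. Inductively choose $s_n>0$ so small that $F_n'=H(G_n,s_n)$ is within $\min(1/n,\min e\circ F_n)$ of $G_n$, and its image misses those of $F'_1,\dots,F'_{n-1}$. Then $F_n'$ is within $2e\circ F_n$ of $F_n$, and hence $\mathcal U$-close to it.

Suppose $F'_{n_i}(z_i)\to x\in X$ with $n_i\to\infty$. Along a subsequence, $F_{n_i}(z_i)\to y\in Q$, so $x=H'(y,e(y))$. This forces $e(y)=0$ and $y=x$, which is impossible. The images are thus disjoint, compact and locally finite in $X$, so they form a discrete family. ∎

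We apply this lemma to the compact convex set
$$Q=\{(\mu,t):\mu\in\mathcal S,\ 0\le t\le h(\mu)\},$$
where $\mathcal S$ has the weak topology. Metrize $Q$ by $|t-t'|+\sum_m2^{-m}\|\mu|_m-\mu'|_m\|_{TV}$, where $\mu|_m$ is the law of $m$ consecutive symbols. Balls in this metric are convex. Let $\iota(\mu)=(\mu,h(\mu))$.

**Lemma 8 (Slow Switching).** Let $X^1,\dots,X^n$ be independent, with laws $\mu_i\in\mathcal B^+$. Given a probability vector $a$ and $\tau\in(0,1]$, let $I$ be an independent stationary chain that is redrawn from $a$ with probability $\tau$ at each step. Let $\mathrm{Sw}(a,\tau)$ be the law of $(X_t^{I_t})_t$. Then $\mathrm{Sw}$ is a continuous map into $\mathcal B^+$, and
$$\iota(\mathrm{Sw}(a,\tau))\to\sum_ia_i\,\iota(\mu_i)\quad\text{as }\tau\to0,\text{ uniformly in }a.$$

*Proof.* The process is a strictly positive factor of an i.i.d. process. Generating the redraw times and values from common uniform variables proves continuity. Its $m$-symbol law is within $m\tau$ in total variation of that of $\bar\mu=\sum a_i\mu_i$.

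For the entropy, use $h(\mathrm{Sw})\le H(\mathrm{Sw}|_m)/m$ and $H(\bar\mu|_m)\le\sum a_iH(\mu_i|_m)+\log n$, where $H$ is Shannon entropy. Taking $m$ large and then $\tau$ small gives the uniform upper bound. Conversely, any $r$ coordinates of $X^i$ have entropy at least $r\,h(\mu_i)$. Conditioning on $I$ therefore gives $h(\mathrm{Sw})\ge\sum a_ih(\mu_i)$. ∎

**Theorem 2 (Hilbert Space of Bernoulli Processes).**

1. Both $\mathcal B$ and $\mathcal B^+$ are homeomorphic to $\ell^2$.
2. For any fixed $k$, the homeomorphism $\Phi:\mathcal B^+\to\ell^2$ can be chosen to preserve the sum, scalar product and inner product of [1] on $\mathcal M_k^+$.
3. The inner product $\langle\Phi(\mu),\Phi(\nu)\rangle$ has an almost surely consistent estimator based on one stream from each process.

*Proof.* (1) By (F1) and (F3), $\iota$ is a topological embedding of $\mathcal B$ in $Q$. The space $\mathcal B$ is complete, and $\mathcal B^+$ is a $G_\delta$ subset of it. So both images are $G_\delta$ in $Q$. Their complements are homotopy dense, via
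$$((\mu,t),s)\mapsto\big((1-s)\mu+sW,\ (1-s)t\big).$$
By Lemma 7, it remains to show that $\iota(\mathcal B^+)$ is homotopy dense.

Its closure is convex by Lemma 8. The closure contains every $\iota(\mu)$, as one sees from the Markov approximations of $(1-s)\mu+sW$. In particular it contains $(\mu,0)$ for periodic $\mu$, and hence for all $\mu$. Thus $\iota(\mathcal B^+)$ is dense in $Q$.

The open sets $\{(z,s):\operatorname{dist}(\iota(\mu),z)<s\}$, for $\mu\in\mathcal B^+$, therefore cover $Q\times(0,1]$. A subordinate locally finite partition of unity $a=(a_i)$, with associated processes $\mu_i$, satisfies
$$\operatorname{dist}\Big(\sum_ia_i(z,s)\,\iota(\mu_i),\ z\Big)<s.$$
By Lemma 8, each point has a neighborhood on which all sufficiently small $\tau$ put $\iota(\mathrm{Sw}(a(z,s),\tau))$ within $2s$ of $z$. A second partition of unity gives a continuous $\tau(z,s)>0$ with this property everywhere. The resulting map, extended by $(z,0)\mapsto z$, is the required homotopy.

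(2) On $\mathcal M_k^+$, the operations of [1] act separately on the transition vectors $\phi_x$, $x\in\Sigma^k$. They are linear in the coordinates $\ln(\phi_x(i)/\phi_x(i+1))$, and the inner product is $|\Sigma|^{-k}$ times the dot product in these coordinates. Thus $\mathcal M_k^+$ is a finite-dimensional Euclidean space. Its topology agrees with $\bar d$ by (F1) and (F3), and it is closed in $\mathcal B^+$. By (T3), we can adjust $\Phi$ to agree on it with a linear isometric embedding into $\ell^2$.

(3) Ornstein and Weiss [18] construct estimates from the first $n$ symbols that converge in $\bar d$ almost surely, for every Bernoulli process. Replace the $n$-th estimate by the first member of a fixed dense sequence in $\mathcal B^+$ that is within $1/n$ of being nearest to it. The new estimates still converge, and $\Phi$ is continuous. ∎

### B. Limits on Uniformity

The next construction adapts the use of cosets in transportation metrics by Khot and Naor [19] to stationary processes, where shifted copies of words must also be kept apart. Bourgain [20] proved the related finite universality of the transportation metric over $\ell^1$. Put $D=1-1/|\Sigma|$, the distance from white noise to a constant stream.

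**Proposition 3 (Finite Metrics Among Markov Chains).** For every finite metric space $(F,d)$ and $\epsilon>0$, there are $\mu_x\in\mathcal M^+$, $x\in F$, with
$$\big|\bar d(\mu_x,\mu_y)-D\,(1-e^{-d(x,y)})\big|<\epsilon\qquad(x,y\in F).$$

*Proof.* Let $E$ be the edge set of the complete graph on $F$, and write $\|c\|$ for the total length of $c\subseteq E$. Fix $o\in F$. Let $\mathcal T_x$ consist of the edge sets whose boundary modulo $2$ is $x+o$.

If $x\ne y$, $c\in\mathcal T_x$ and $c'\in\mathcal T_y$, then $c\triangle c'$ contains a path from $x$ to $y$. Hence $\|c\triangle c'\|\ge d(x,y)$. The bijection $c\mapsto c\triangle\{xy\}$ from $\mathcal T_x$ to $\mathcal T_y$ attains equality.

Independently for $1\le i\le n$, draw a set $E_i$ containing each edge $xy$ independently with probability $1-e^{-d(x,y)}$. Draw also a uniformly random function $G_i$ from subsets of $E$ to $\Sigma$. Define words $b(c)$ of length $n$ by $b(c)_i=G_i(c\cap E_i)$. Then
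$$\Pr\big(b(c)_i\ne b(c')_{i'}\big)=\begin{cases}D\,(1-e^{-\|c\triangle c'\|})&i=i',\\ D&i\ne i'.\end{cases}$$
In any overlap of two words, each pair $(E_i,G_i)$ affects at most two comparisons. Fix $\delta>0$. For large $n$, the bounded differences inequality and a union bound give a realization in which every overlap has a mismatch count within $\delta n$ of its mean.

Let $\mu_x'$ be the stationary concatenation of independent words $b(c)$, with $c$ uniform in $\mathcal T_x$, each followed by one fixed extra letter with probability $1/2$. This is a function of a mixing finite Markov chain. The bijection above gives
$$\bar d(\mu_x',\mu_y')\le D(1-e^{-d(x,y)})+\delta.$$
In any joining, each word of the first stream faces at most two words and one extra letter of the second. Therefore
$$\bar d(\mu_x',\mu_y')\ge\frac{D(1-e^{-d(x,y)})(n-1)-2\delta n}{n+1}.$$
Take $\delta$ small and $n$ large, and approximate each $\mu_x'$ by a member of $\mathcal M^+$ using (F3). ∎

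**Corollary 2 (To Proposition 3: Collapse of Uniformly Robust Features).** Let $\Phi$ be a uniformly continuous map from $\mathcal M^+$ to a Hilbert space. For every $\epsilon>0$, there are $\mu,\nu\in\mathcal M^+$ with
$$\bar d(\mu,\nu)>D-\epsilon,\qquad\|\Phi(\mu)-\Phi(\nu)\|<\epsilon.$$

*Proof.* There are a constant $C$ and arbitrarily large $3$-regular expanders with the following property [21]. For every Hilbert-valued map on the vertices, the mean squared distance over all pairs is at most $C$ times the mean over edges.

Choose $0<\delta\le\epsilon/2$ so that $\bar d(\mu,\nu)<2\delta$ implies $\|\Phi(\mu)-\Phi(\nu)\|^2<\epsilon^2/(2C)$. Apply Proposition 3, with accuracy $\delta$, to $\delta$ times the graph metric. By Markov's inequality, more than half of all pairs have images less than $\epsilon$ apart. In a sufficiently large graph, more than half also satisfy $e^{-d(x,y)}<\epsilon/2$. Some pair has both properties. ∎

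## VI. Example

The order $k$ in Theorem 2(2) has to be fixed. Let $\Sigma=\{0,1\}$, and consider the chain of order $n$ that emits fair bits except after the context $0^n$, where it emits $1$ with probability $p$. Renewal at each $1$ shows that this context has stationary probability
$$\frac{2^{-n}/p}{2-2^{1-n}+2^{-n}/p}.\tag{7}$$
Let $G_n$ be the chain with odds $p/(1-p)=2^{-2n/3}$. Then (7) tends to $0$, and coupling with fair bits gives $\bar d(G_n,W)\to0$.

The sum of [1] multiplies odds, so $G_n\oplus G_n$ has odds $2^{-4n/3}$. For this chain (7) tends to $1$, and the chain converges in $\bar d$ to the all-zero stream. Yet its squared norm in the sense of [1] is
$$2^{-n}\Big(\frac{4n}{3}\ln2\Big)^2\to0.$$
Thus this sum is discontinuous at white noise, and vectors of arbitrarily small norm can be nearly constant streams. Corollary 1 shows that no other choice of sum makes $\mathcal E^+$ a topological group.

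## VII. Summary, Conclusion & Future Work

In the topology of symbol corruption, the Bernoulli processes can be made into a Hilbert space. The Kolmogorov, mixing and ergodic processes cannot, and they admit no continuous centroid of the kind that clustering would use. In particular, $\mathcal K$ and $\mathcal B$ are not homeomorphic.

The homeomorphism in Theorem 2 is not explicit, and a computable one would be of interest. We also leave open whether $\mathcal B$ has a Lipschitz average, which Corollary 2 does not exclude.
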